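# Gaussian or #P-Hard: Normalizing Cyclic Graphical Models With Bounded, Positive, Symmetric Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graphical models for spatial extremes are often built on trees, because non-Gaussian pairwise copulas seem impossible to normalize on graphs with cycles. We prove that this obstacle is intrinsic when one symmetric potential is used on all edges and the normalizing constant is required to a prescribed number of bits. First, let the potential be a bounded even density of the difference between neighbors, with an exponential moment. Unless this density is normal, normalization is #P-hard, even on subsets of the square lattice. Among the bounded tail kernels of exchangeable extreme-value copulas, only the Hüsler–Reiss kernel escapes. Second, let the potential be any bounded positive symmetric function on any probability space. Then normalization is #P-hard on general graphs, unless the interaction is carried by finitely or countably many jointly Gaussian features. This extends the Bulatov–Grohe hardness theorem for positive matrices to arbitrary state spaces. For such potentials, tail dependence between two sites already implies #P-hardness.**

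***Index Terms*—Extreme events, pairwise copulas, graphical models, partition function, #P-hardness, cumulants, tail dependence.**

## I. Introduction

Floods and storms affect many locations at once, so a useful model of them must cover thousands of sites and retain dependence in the joint tail. A natural plan is to place a bivariate copula on each edge of a lattice and multiply. On a tree the product is a density. On a graph with cycles it must be divided by an integral over all the sites.

Yu, Uy, and Dauwels [1] avoid this integral by averaging over the spanning trees of the lattice, following [2], [3]. Their ensemble can be tail dependent and has a determinantal density, but in general it is not Markov on the lattice. They report that cyclic structure can fit better, observe that they can impose it only on Gaussian copulas, and leave the non-Gaussian case open. Extremal graphical models [4] have since met a similar divide. General families are used on decomposable graphs, whereas inference on arbitrary graphs rests on the Hüsler–Reiss family [5]. Lalancette [6] singles out that family within an exponential-family class of pairwise models, but not on computational grounds.

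For finite state spaces the complexity of normalization is well understood. Dyer and Greenhill [7] and Bulatov and Grohe [8] proved that a connected, nonbipartite, nonnegative symmetric matrix has a #P-hard partition function unless its rank is one. Bounded degrees are treated in [9]. Planar graphs, on which zero-field Ising models become tractable, are treated in [10], [11]. These results are the closest to ours, but the Gaussian exception cannot occur in them. For continuous variables, particular integrals are known to be hard, such as the volume of an order polytope [12].

In this paper, we show that the Gaussian exception is the only one in two settings. The first is the lattice, with potentials given by the tails of exchangeable extreme-value copulas and assumed bounded. The second allows any bounded, symmetric, irreducible and aperiodic potential, on general graphs. It assumes no smoothness, no finite rank, and no lower bound on the potential. The last point is essential, since a potential bounded above and away from zero can produce neither Gaussian interaction nor tail dependence. Both results concern evaluation to many bits and do not exclude coarse approximation.

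Each proof extracts one nonzero cumulant of order at least three and uses it to count perfect matchings. Interpolation with long paths and parallel edges is standard [7], [8], [13], and entrywise logarithms of finite matrices appear in [10], [11]. Our use of roots of unity is a variant of Good's formula for cumulants [14]. The idea that one non-quadratic ingredient makes a Gaussian system universal is familiar from quantum computation [15]. Here, however, the Gaussian operations are not given and must be manufactured from the potential itself.

Section II defines the computational problem and Section III introduces the models. Section IV states the results and Section V concludes. The proofs are in the appendices.

## II. Undirected Graphical Models

Let $(\Omega,\mu)$ be a probability space and let $W:\Omega^2\to[0,1]$ be measurable and symmetric. The Markov random field $(X_v)$ on a finite simple graph $G=(V,E)$ has law

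$$P_G(dx)=\frac1{Z_W(G)}\prod_{uv\in E}W(x_u,x_v)\prod_{v\in V}\mu(dx_v),\tag{1}$$

provided that the partition function $Z_W(G)$ is positive.

We call $W$ *irreducible* if there is no set $A$ with $0<\mu(A)<1$ such that $W=0$ almost everywhere (a.e.) on $A\times A^c$. We call it *aperiodic* if there is no set $A$ such that $W=0$ a.e. on $(A\times A)\cup(A^c\times A^c)$. Positive potentials have both properties.

To *compute* a partition function is to return, given $G$ and an integer $b$ in unary, a rational number within $2^{-b}$ of it. The potential is fixed. Hardness refers to polynomial-time Turing reductions. We make no computability assumption on the potential: each reduction has finitely many integers built in and obtains the real constants it needs from the oracle. Our partition functions are at most $2^{O(|E|)}$, so hardness also holds for relative error $2^{-b}$.

A family of numbers is *accessible* if it can be computed to $b$ bits in polynomial time with this oracle, all integer parameters being in unary. We repeatedly use Lagrange interpolation in a bounded number of variables. It loses only polynomially many bits when the degree is polynomial and the nodes have size at most $2^{\mathrm{poly}}$ and separation at least $2^{-\mathrm{poly}}$.

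## III. Cyclic Models of Pairwise Copulas

### A. From Tail Densities to Lattice Models

Consider an exchangeable bivariate extreme-value copula whose exponent measure has a nonzero density $\lambda$ on $\mathbb R^2$, in exponential margins. Homogeneity gives

$$\lambda(x,y)\propto e^{-(x+y)/2}k(x-y),$$

where the *tail kernel* $k$ is an even probability density. Finiteness of the margins gives $\int e^{|t|/2}k(t)\,dt<\infty$. The Hüsler–Reiss kernel is normal. The Gumbel, Galambos and t-EV kernels are bounded and proportional, respectively, to

$$\cosh(\theta t/2)^{1/\theta-2},\qquad \cosh(\theta t/2)^{-1/\theta-2},\qquad(\cosh(t/\nu)-\rho)^{-(\nu+2)/2}.$$

Let $G$ be connected and fix a site $o$. Multiplying the edge densities, with suitable exponential node potentials, gives the following model of the field given an exceedance $x_o>0$:

$$\frac{e^{-x_o}}{Z_k(G)}\prod_{uv\in E}k(x_u-x_v),\qquad Z_k(G)=\int_{x_o=0}\prod_{uv\in E}k(x_u-x_v)\prod_{v\ne o}dx_v.\tag{2}$$

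The same constant normalizes the thin-membrane prior of [1] when its Gaussian kernel is replaced by $k$.

### B. From Copula Densities to General Potentials

A continuous symmetric copula density $c$ on $(0,1)^2$ fits into (1) through

$$W(x,y)=c(x,y)w(x)w(y),\tag{3}$$

where $w>0$ decays fast enough at the endpoints to make $W\le1$. The choices of $w$ and $\mu$ specify the node potentials.

Relabeling the states does not change $Z_W$, so Gaussianity has to be defined without coordinates.

*Definition 1:* The model (1) is *Gaussian* if there are at most countably many measurable real functions $\xi=(\xi_i)$ on $\Omega$, called features, such that:

1. $W(x,y)=h(x)h(y)K(\xi(x),\xi(y))$ a.e., for measurable functions $0<h\le1$ and $K\ge0$;
2. for every $G$ with $Z_W(G)>0$, the variables $\xi_i(X_v)$ are jointly normal under $P_G$.

Such a model is a Gaussian Markov field together with noise that is conditionally independent across sites. Rank-one potentials are the case with no features.

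## IV. Theoretical Results

We begin with a combinatorial proposition, then turn to the lattice and to general potentials. The source of hardness is the theorem of Dagum and Luby [16] that counting the perfect matchings of a cubic bipartite graph is #P-complete. The graph may be assumed connected.

For a real symmetric tensor $\kappa$ of order $r$ on $\mathbb R^d$, let $\|\kappa\|$ be the maximum of $|\kappa(a,\dots,a)|$ over *complex* unit vectors $a$. For an $r$-regular multigraph $H$, let $\kappa[H]$ be the number obtained by placing $\kappa$ at every vertex and contracting along the edges.

*Proposition 1:* Fix $r\ge3$ and $d\ge1$. From a connected cubic bipartite graph $H_0$, one can construct in polynomial time a connected loopless $r$-regular multigraph $H$, with a list of admissible 0/1 colorings of the edges at each vertex, such that:

1. the number of edge colorings admissible at all vertices is the number $\operatorname{pm}(H_0)$ of perfect matchings of $H_0$;
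2. $\kappa[H]\ge\frac14\|\kappa\|^{|V(H)|}$ for every such tensor $\kappa$.

*Proof:* See Appendix A. ∎

The first main result is a dichotomy on the lattice.

*Theorem 1:* Let $k$ be a bounded even probability density with $\int e^{\delta|t|}k(t)\,dt<\infty$ for some $\delta>0$. If $k$ is normal with variance $\sigma^2$, then

$$Z_k(G)=(2\pi\sigma^2)^{-(|E|-|V|+1)/2}\,\tau(G)^{-1/2},\tag{4}$$

where $\tau(G)$ is the number of spanning trees. Otherwise computing $Z_k$ is #P-hard, even on connected induced subgraphs of $\mathbb Z^2$.

*Proof:* See Appendix B. ∎

Thus (2) is normalized by a determinant for the Hüsler–Reiss kernel, and is hard to normalize for every Gumbel, Galambos or t-EV kernel. The second main result drops all structure of the state space.

*Theorem 2:* Let $W:\Omega^2\to[0,1]$ be measurable, symmetric, irreducible and aperiodic. If the model (1) is not Gaussian, then computing $Z_W$ on simple graphs is #P-hard.

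*Proof:* See Appendix C. ∎

On a finite space normal features are constant, and we recover the connected nonbipartite case of [8]. The zero-field Ising model shows that Theorem 2, unlike Theorem 1, cannot be restricted to planar graphs unless $\mathrm{FP}=\#\mathrm P$. The theorem has the following partial converse.

*Proposition 2:* Suppose that the model (1) is Gaussian with $d<\infty$ features and that $W$ is not a.e. zero. Then there are a normal law $\gamma$ and polynomials $q,q_0,q_1,\dots$ of degree at most two such that

$$Z_W(G)=\int\exp\Big(\sum_{uv\in E}q(s_u,s_v)+\sum_{v\in V}q_{\deg v}(s_v)\Big)\prod_v\gamma(ds_v).$$

Given the coefficients, this requires one determinant and one linear system of order at most $d|V|$.

*Proof:* Discard redundant features, so that their law $\gamma$ under $\mu$ is nondegenerate. Put $m_n(s)=E_\mu[h^n\mid\xi=s]$. On a star with $n$ leaves, the features have density proportional to $m_n(s)\prod_jm_1(t_j)K(s,t_j)$ relative to $\gamma^{n+1}$. Their law is normal, so this density is the exponential of a quadratic. The case $n=1$ gives $m_1(s)m_1(t)K(s,t)=e^{q(s,t)}$, and the general case gives $m_n/m_1^n=e^{q_n}$. Now condition on the features in the integral defining $Z_W$. ∎

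Finally, we return to extremes.

*Corollary 1:* Let $W$ satisfy the assumptions of Theorem 2. Suppose that, for some graph and distinct sites $u,v$, there are uniformly distributed variables $U=\varphi(X_u)$ and $U'=\varphi'(X_v)$ with

$$\limsup_{t\uparrow1}P(U>t\mid U'>t)>0.$$

Then computing $Z_W$ is #P-hard.

*Corollary 2:* Let $c$ be a Student t, Clayton ($\theta>0$), Frank, Gumbel, Galambos, t-EV or Hüsler–Reiss copula density, other than independence. Then computing $Z_W$ for (3) is #P-hard, for every $\mu$ equivalent to Lebesgue measure and every measurable $w>0$ with $W\le1$.

*Proof:* See Appendix D for both corollaries. ∎

Corollary 2 covers all seven non-Gaussian families considered in [1]. It does not conflict with Theorem 1, which concerns the Hüsler–Reiss tail density rather than the full copula density.

## V. Conclusion

For bounded positive symmetric potentials, the model (1) cannot combine tail dependence with polynomial-time normalization to many bits on all graphs, unless $\mathrm{FP}=\#\mathrm P$. For the tail models (2) with bounded kernels, Hüsler–Reiss is the only exception, already on subsets of the lattice. This explains the two routes taken in the literature: the ensemble of [1] gives up the Markov property, and the models of [5] keep a Gaussian structure.

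We have not treated asymmetric potentials, bounded degrees in Theorem 2, or the complexity of Gaussian models with infinitely many features. Approximation to a fixed relative error is a different problem, and is feasible for log-concave potentials [17].

## Appendix A
## Proof of Proposition 1

Subdivide each edge of $H_0$ with $2n$ new vertices, where $n\ge1$ is chosen below. The resulting graph $H_1$ is bipartite. To form $H$, take two copies of $H_1$ and join each vertex $v$ to its twin by $r-\deg v$ parallel edges.

Require color 0 on all edges outside the first copy. In the first copy, require exactly one edge of color 1 at each original vertex, and equal colors on the two path edges at each new vertex. This proves part 1.

For part 2, assume $\|\kappa\|=1$. Contracting one copy of $H_1$ gives a real tensor $U$ with one index for each edge between twins, and $\kappa[H]=\|U\|_2^2$. We bound $\|U\|_2$ from below.

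Choose a complex unit vector $a$ with $\kappa(a,\dots,a)=1$, and let $A$ be the symmetric matrix $\kappa(a,\dots,a,\cdot,\cdot)$. For a unit vector $z$ with $\bar a^Tz=0$ and complex $t$, maximality gives

$$\Big|1+rt\,a^TAz+\binom r2t^2z^TAz+O(t^3)\Big|\le(1+|t|^2)^{r/2}.$$

The phase of $t$ is free, so $a^TAz=0$ and $|z^TAz|\le1/(r-1)$. Hence $A=\bar a\bar a^T+R$, where $R$ is symmetric and $Ra=0$. By polarization, $R$ has operator norm at most $1/2$. It follows that

$$(\bar AA)^n=a\bar a^T+(\bar RR)^n,\qquad\|(\bar RR)^n\|\le4^{-n}.$$

Contract the free indices of $U$ with $a$ on one side of the bipartition of $H_1$, and with $\bar a$ on the other. The result has modulus at most $\|U\|_2$. Each subdivided edge becomes $(\bar AA)^n$. If each of these matrices is replaced by $a\bar a^T$, every original vertex contributes $\kappa(a,\dots,a)=1$ or its conjugate.

The entries of $\kappa$ are bounded in terms of $r$, again by polarization. The replacement therefore changes the result by at most $C^{|E(H_0)|}4^{-n}$, where $C=C(r,d)$. A suitable $n=O(|E(H_0)|)$ gives $\|U\|_2\ge1/2$. ∎

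## Appendix B
## Proof of Theorem 1

Formula (4) follows from the matrix-tree theorem. Suppose that $k$ is not normal. Let $\sigma^2$ be its variance, and let $\phi$ be its characteristic function after rescaling to unit variance. Near zero,

$$f(s)=\log\phi(s)+s^2/2=\gamma s^r+O(s^{r+2})$$

is analytic, with $\gamma\ne0$ and $r\ge4$ even. The constants $c,C$ below depend only on $k$.

### A. Networks With Signed Lengths

A *network* is a connected multigraph with oriented edges and integer lengths $a_e$ of any sign. Let $m\ge1$ be the dimension of its cycle space, and let the columns of $B$ be the fundamental cycles of a spanning tree. Every flow has the form $j=Bz$, where $z$ lists the currents on the edges outside the tree. Put

$$\Psi(a)=\det(B^T\operatorname{diag}(a)B),\qquad Y(a)=B(B^T\operatorname{diag}(a)B)^{-1}B^T.$$

When $\Psi(a)\neq0$, define $\langle\cdot\rangle_a$ on polynomials in $j$ by Wick's formula with covariance $Y(a)$. This functional does not depend on the basis of the cycle space. For positive lengths it is a Gaussian expectation.

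Define polynomials $P_i$ by

$$\exp\Big(\sum_ea_e\,\eta^{-1}f(\sqrt\eta\,j_e)\Big)=\sum_{i\ge0}P_i(a,j)\,\eta^i.\tag{5}$$

A monomial of $P_i$ of degree $n$ in $a$ has degree $2i+2n$ in $j$, and $n(r/2-1)\le i$. Consequently $\Psi(a)^{2i}\langle P_i\rangle_a$ is a polynomial in $a$ of degree at most $i(2m+1)$, and $\langle P_i\rangle_{2a}=2^{-i}\langle P_i\rangle_a$.

*Lemma 1:* With an oracle restricted to connected induced subgraphs of $\mathbb Z^2$, the numbers $\sigma$ and $\gamma$ are accessible. So are the numbers $\langle P_i\rangle_a$ for planar networks with $\Psi(a)\ne0$.

*Proof:* *Step 1: networks drawn in the lattice.* Suppose that each edge $e$ is a lattice path of $a_e\ge1$ steps, and that these paths meet only at common endpoints. Dilation by an integer $q\ge2$ gives an induced subgraph $G_q$ of $\mathbb Z^2$.

Integrate out the interior vertices of the paths and apply Fourier inversion on the edges outside the spanning tree. This is legitimate because $\phi\in L^2$. We obtain

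$$q^{m/2}Z_k(G_q)=(2\pi\sigma)^{-m}\int_{\mathbb R^m}\prod_e\phi(j_e/\sqrt q)^{qa_e}\,dz.\tag{6}$$

Set $A=\sum_ea_e$ and $C_i=(2\pi\sigma^2)^{-m/2}\Psi(a)^{-1/2}\langle P_i\rangle_a$. We claim that

$$\Big|q^{m/2}Z_k(G_q)-\sum_{i<I}C_iq^{-i}\Big|\le q^{-I/2}\qquad\text{if } I\ge\max(A,C),\ q\ge I^{20}.\tag{7}$$

Put $R(z)=CA(1+\|z\|_1)^4$. Since $|f(s)|\le C|s|^4$ near zero, the function (5) is analytic and bounded by $e$ on $|\eta|\le1/R$. Thus $|P_i|\le eR^i$.

Where $R\le q/2$, the integrand of (6) is $\exp(-\frac12\sum a_ej_e^2)$ times (5) at $\eta=1/q$, and truncating (5) costs at most $2e(R/q)^I$. Where $R>q/2$, the truncated sum is itself at most $2e(2R/q)^I$ in modulus. We have $\sum a_ej_e^2\ge\|z\|_2^2$ and $m\le A\le I$. Gaussian moment bounds therefore show that these two errors contribute at most $(CI^7/q)^I$.

It remains to bound the integral (6) over $\{R>q/2\}$. There, some coordinate satisfies $|z_l|\ge q^{1/8}$. Keep only the $m$ factors outside the tree, and use $\phi\in L^2$ and $|\phi(s)|\le e^{-c\min(s^2,1)}$. The integral is at most $m(C\sqrt q)^m\exp(-cq^{1/4})$. Together these bounds prove (7).

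Now query $q=lI^{20}$ for $l=1,\dots,I$, and interpolate in the variable $1/l$. The coefficients of the Lagrange polynomials are at most $(2I^2)^I$. We obtain $C_i$ with error at most $I^{20i+1}(2I^{-8})^I$, which is below $2^{-b}$ when $I\ge A+10i+b+C$. Hence $C_i$ is accessible. For the unit square, $C_0$ gives $\sigma$ and $C_{r/2-1}$ gives $\gamma$. Thus $\langle P_i\rangle_a$ is accessible for every drawn network.

*Step 2: arbitrary planar networks.* By inserting edges of length zero, we may make the network simple and of maximum degree three. This preserves planarity, the condition $\Psi\ne0$, and $\langle P_i\rangle_a$. Such a graph has a drawing by internally disjoint lattice paths, constructible in polynomial time [18]. Let $\ell$ bound their lengths.

Dilate this drawing by $8T$. On each path, the middle of one dilated unit segment is the base of a $2T\times2T$ square. These squares are disjoint and meet the drawing only in their bases. Replacing a base by a comb with $T$ teeth adds any desired even length up to $4T^2$. Thus any assignment of even lengths in $[8T\ell,4T^2]$ can be drawn.

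For a large enough polynomial $T$, this includes the lengths $2a_e+t$ for all even $t\in[T^2,3T^2]$. Interpolate $\Psi^{2i}\langle P_i\rangle$ as a polynomial in $t$, and evaluate at $t=0$. ∎

### B. Isolating One Cumulant

*Lemma 2:* For planar networks with $\Psi(a)\ne0$ and integer weights $w_e$, the numbers $\langle(\sum_ew_ej_e^r)^N\rangle_a$ are accessible.

*Proof:* Let $s\ge1$ be an integer. Replace each edge with $w_e\ne0$ by an edge of length $a_e+sw_e$, in series with two parallel edges of length $-2sw_e$. Write their currents as $j_e$ and $j_e/2\pm y_e$.

These three edges contribute $a_ej_e^2-4sw_ey_e^2$ to the quadratic form. So the form remains nondegenerate and $j$ keeps its covariance. Each $y_e$ has variance $-1/(4sw_e)$ and is uncorrelated with the other variables. At order $r$, the three edges contribute $\gamma$ times

$$a_ej_e^r+sw_e(1-2^{2-r})j_e^r+s\cdot(\text{terms divisible by }y_e^2).$$

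Take $i=N(r/2-1)$. A term of $P_i$ has at most $N$ factors from the exponent of (5), with equality only if all have order $r$. Each pairing of $y$ variables gives a factor $1/s$. Hence $\langle P_i\rangle$ is a Laurent polynomial in $s$ with exponents in $[-2i,N]$. Its coefficient of $s^N$ is

$$\frac{\gamma^N(1-2^{2-r})^N}{N!}\Big\langle\Big(\sum_ew_ej_e^r\Big)^N\Big\rangle_a .$$

Lemma 1 and interpolation in $s$ finish the proof. ∎

### C. Removing Crossings

The next step uses the classical star–mesh transformation of electrical networks.

*Lemma 3:* Given a symmetric integer $n\times n$ matrix $S$ in unary, one can construct in polynomial time a planar network with $\Psi\ne0$ in which $n$ specified currents have covariance $S$.

*Proof:* Join a vertex $o$ to terminals $1,\dots,n$ by edges of length zero. These are the specified edges. Give all other edges nonzero lengths, and let $L$ be their Laplacian with conductances $1/a_e$. Let $L_{\rm in}$ be its restriction to the vertices other than $o,1,\dots,n$.

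By the matrix-tree theorem, $\Psi$ is $\det L_{\rm in}$ times the product of the nonzero lengths. The specified currents have covariance equal to the terminal block of the Schur complement of $L_{\rm in}$ in $L$. Indeed, for positive lengths, independent currents of variance $1/a_e$ have divergences with covariance $L$, and we are conditioning the inner divergences to vanish. The identity is rational in the lengths, so it holds whenever $\det L_{\rm in}\ne0$.

Use parallel edges of length $\pm1$ to create conductance $-S_{il}$ between terminals $i\ne l$, and conductance $\sum_lS_{il}$ between $i$ and $o$. The covariance is then $S$. Draw the terminals on a line, the edges to $o$ below it without crossings, and the other edges above it with polynomially many simple crossings.

Split an edge with $p$ crossings into $2p+1$ pieces, with one crossing on each even-numbered piece. Give the first piece length $\pm1-8p$ and the others length 4, so that the total length is unchanged. Replace each pair of crossing pieces by a wheel on their four endpoints, with spokes of length 1 and rim edges of length $-4$. The result is planar.

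Eliminating a hub, with pivot 4, creates conductance $1/4$ between every two rim vertices. This cancels the rim and restores the two crossing pieces. The inner Laplacian of a subdivided edge has determinant equal to the sum of its lengths divided by their product, which is nonzero. Eliminating its inner vertices restores the original edge. Hence $\det L_{\rm in}\ne0$, and the covariance is still $S$. ∎

### D. The Reduction

Take $H$ from Proposition 1 with $d=1$, and put $N=|V(H)|$. Introduce a variable $y_{v,\alpha,e}$ for each vertex $v$, admissible coloring $\alpha$ at $v$, and edge $e\ni v$. Give two variables formal covariance 1 if they belong to opposite ends of one edge and assign it the same color. All other covariances are 0. Then

$$\Big\langle\Big(\sum_{v,\alpha}\prod_{e\ni v}y_{v,\alpha,e}\Big)^N\Big\rangle=N!\,\operatorname{pm}(H_0).\tag{8}$$

Indeed, a term has a nonzero Wick pairing only if adjacent vertices are used equally often. Since $H$ is connected and there are $N$ factors, each vertex is used once. A nonzero pairing then exists exactly when the colors agree, and it is unique.

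By the polarization identity

$$y_1\cdots y_r=\frac1{2^rr!}\sum_{\epsilon\in\{\pm1\}^r}\epsilon_1\cdots\epsilon_r\,(\epsilon_1y_1+\dots+\epsilon_ry_r)^r,$$

the inner sum in (8) is a known multiple of a signed sum of $r$th powers of linear forms. Their covariances are integers of modulus at most $r$. Lemmas 3 and 2 show that (8) is accessible. ∎

## Appendix C
## Proof of Theorem 2

Constants denoted by $C$ do not depend on the input graph $H_0$.

### A. The Features

Let $\theta_i$ be the nonzero eigenvalues of the integral operator of $W$, ordered by decreasing modulus, with real orthonormal eigenfunctions $e_i$. We have $\theta_0>|\theta_1|$ and may take $e_0>0$ a.e.

To see this, let $e$ be an eigenfunction whose eigenvalue has maximal modulus. Then $|e|$ maximizes the Rayleigh quotient, so it is an eigenfunction, and it is a.e. positive by irreducibility. Moreover, $e(x)e(y)$ has constant sign a.e. on $\{W>0\}$. Aperiodicity excludes the negative sign, and irreducibility then forces $e$ to have constant sign. Two such functions cannot be orthogonal.

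Rank-one potentials are Gaussian, so we may assume that $\theta_1$ exists. Put

$$h=\theta_0e_0,\qquad\psi_i=\theta_ie_i/h,\qquad\rho_i=\theta_i^2/\theta_0^2.$$

Bessel's inequality for $W(x,\cdot)$ gives $0<h\le1$ and $\sum_{i\ge0}\psi_i^2\le h^{-2}$. A path with $2p+2$ edges has kernel $\theta_0^{2p}h(x)h(y)c_p(x,y)$, where

$$c_p(x,y)=1+\sum_{i\ge1}\rho_i^p\psi_i(x)\psi_i(y),\qquad 1+\sum_{i\ge1}|\psi_i(x)\psi_i(y)|\le\frac1{h(x)h(y)}.\tag{9}$$

Let $\mathcal R$ be the set of nonempty finite products of the $\rho_i$, $i\ge1$. Only finitely many index tuples have a product above any given positive number. Formally, $\log c_p=\sum_{\rho\in\mathcal R}\rho^pL_\rho$, where each coefficient is a finite sum:

$$L_\rho(x,y)=\sum_{n\ge1}\frac{(-1)^{n-1}}n\sum_{\rho_{i_1}\cdots\rho_{i_n}=\rho}\ \prod_{l=1}^n\psi_{i_l}(x)\psi_{i_l}(y).\tag{10}$$

Diagonalize this symmetric tensor modulo constants:

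$$L_\rho(x,y)=\sum_a\epsilon_{\rho a}\,\xi_{\rho a}(x)\xi_{\rho a}(y)+g_\rho(x)+g_\rho(y).\tag{11}$$

Here $\epsilon_{\rho a}=\pm1$ and, for each $\rho$, the finitely many functions $\xi_{\rho a}$ are linearly independent modulo constants. We take all the $\xi_{\rho a}$ as features.

These features satisfy condition 1 of Definition 1. Let $\mathcal M$ be the vector space of functions that are a.e. measurable with respect to them. We show that $\psi_i\in\mathcal M$ by induction over decreasing values $\rho$ of $\rho_i$. The terms of (10) with $n\ge2$ involve only functions already treated. If a linear functional $\varphi$ vanishes on $\mathcal M$, applying $\varphi\otimes\varphi$ to (10) and (11) gives $\sum_{\rho_i=\rho}\varphi(\psi_i)^2=0$. This completes the induction. Condition 1 now follows from the $L^2$ expansion $W(x,y)=\sum_i\theta_i^{-1}h(x)h(y)\psi_i(x)\psi_i(y)$.

Since the model is not Gaussian, condition 2 fails. We can therefore fix a graph $F$ with $Z_W(F)>0$, a finite set $\mathcal R_0\subset\mathcal R$, and a linear combination $\eta$ of the variables $\xi_{\rho a}(x_v)$, with $v\in V(F)$ and $\rho\in\mathcal R_0$, that is not normal under $P_F$.

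Fix an integer $D$ with $\rho_1^{D+1}<\min\mathcal R_0$. For $\rho\in\mathcal R_0$, the functions $\xi_{\rho a}$ and $g_\rho$ are bounded by $Ch^{-D}$. For any graph $G$ and $J\ge0$, define the measure

$$d\nu_{G,J}=\prod_{uv\in E(G)}W(x_u,x_v)\prod_{v\in V(G)}h(x_v)^J\mu(dx_v).$$

Its mass is at most one.

### B. Accessible Moments

*Lemma 4:* Let $G$ be a graph, let $N,M\ge1$, and put $\omega=e^{2\pi i/M}$. Let $Q$ be a sum of $n$ terms of the form $\omega^lL_\rho(x_u,x_v)$, with $u\ne v$, $\rho\in\mathcal R_0$ and $0\le l<M$. For integers $J\ge NDn$, the integral $\int Q^Nd\nu_{G,J}$ is accessible.

*Proof:* Each fixed $\theta_i^2$ is accessible. Indeed, a cycle of length $2p$ has partition function $\sum_i\theta_i^{2p}$. After subtracting the contributions of the larger values, with their multiplicities, the ratio of consecutive sums converges geometrically to the next value. Long paths similarly give $\int e_0\,d\mu$.

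Next consider a product of factors $c_p(x_u,x_v)$, with at most $J$ factors at each vertex. Its integral against $\nu_{G,J}$ is accessible. Implement each factor by a path, which also supplies one factor $h$ at each endpoint. Supply the missing factors $h$ by pendant paths of length $2q$. Up to an accessible scalar, each of these contributes $h+O(\rho_1^q)$ uniformly, so a polynomial $q$ suffices.

In $Q$, replace $\omega$ by a separate variable $t_\rho$ for each $\rho\in\mathcal R_0$. The desired integral is then a polynomial of degree at most $NM$ in a bounded number of variables. By interpolation, it suffices to treat $t_\rho=\rho^{n_\rho}$ with $0\le n_\rho\le NM$. At such a point, write $Q=\sum_\rho Q_\rho$ and set

$$\Gamma_{\rho,p}=\prod_{\text{terms of }Q_\rho}c_{p+ln_\rho}(x_u,x_v),\qquad\Lambda_{\rho,p}=\sum_{j=1}^D\frac{(-1)^{j-1}}j(\Gamma_{\rho,p}-1)^j.$$

Let $B(x)$ be the product of $1/(h(x_u)h(x_v))$ over all $n$ terms. By (9), $\Lambda_{\rho,p}$ is a series $\sum_{\tau\in\mathcal R}\Lambda_\tau(x)\tau^p$ with $\sum_\tau|\Lambda_\tau|\le DB^D$. By the choice of $D$, its coefficient at $\tau=\rho$ agrees with that of the formal logarithm of $\Gamma_{\rho,p}$. This coefficient is $Q_\rho$.

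Let $\sum_sb_{\rho s}t^s$ be the polynomial of least degree that equals 1 at $\rho$ and vanishes at the finitely many larger elements of $\mathcal R$. Define

$$Q^{(p)}=\sum_{\rho\in\mathcal R_0}\rho^{-p}\sum_sb_{\rho s}\Lambda_{\rho,p+s}.$$

Then $|Q|,|Q^{(p)}|\le CB^D$ and $|Q^{(p)}-Q|\le CB^D\beta^p$ for a fixed $\beta<1$. Since $B^{DN}\prod_vh(x_v)^J\le1$, we get

$$\int|(Q^{(p)})^N-Q^N|\,d\nu_{G,J}\le NC^N\beta^p.$$

Finally, $(Q^{(p)})^N$ is a polynomial of degree at most $DN$ in a bounded number of the functions $\Gamma$. It has polynomially many monomials, with accessible coefficients of size at most $2^{\mathrm{poly}}$. Each monomial is a product of at most $DNn\le J$ factors of the form (9), so its integral is accessible. ∎

### C. A Cumulant That Survives

Lemma 4 forces us to work under the weight $h^J$ with $J$ large, where $\eta$ may be nearly normal. The next lemma limits how near it can be.

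*Lemma 5:* There is $r\ge3$ with the following property. For every large integer $J_0$, there is an integer $J\in[J_0,CJ_0]$ such that the $r$th cumulant of $\eta$ under the normalization of $\nu_{F,J}$ has modulus at least $C^{-J_0}$.

*Proof:* Put $g=\prod_{v\in V(F)}h(x_v)$, so that $|\eta|\le Cg^{-D}$. Let $m_n(z)=\int\eta^ng^z\,d\nu_{F,0}$, and let $\kappa_r(z)$ be the corresponding normalized cumulant. The quantity $m_0^r\kappa_r$ is a linear combination of products of $r$ moments of order at most $r$. Hence

$$m_0(z)^r\kappa_r(z)=\int_{(0,1]}t^{z-rD}\,d\pi_r(t),\qquad z\ge rD,\tag{12}$$

for a finite signed measure $\pi_r$.

Suppose that $\pi_r=0$ for all $r\ge3$. For even $n$ and large $z$, the ratio $m_n/m_0$ is then the $n$th moment of the normal law with first two moments $m_1/m_0$ and $m_2/m_0$. So $m_n$ continues analytically along $(2D,\infty)$. The Laplace transform of a positive measure is singular at its abscissa of convergence [19, Ch. II, Th. 5b]. Therefore all moments converge at $z_1=2D+1$.

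Hölder's inequality gives, for every integer $p\ge1$,

$$\int|\eta|^ng^{z_1/p}\,d\nu_{F,0}\le\Big(\int|\eta|^{np}g^{z_1}\,d\nu_{F,0}\Big)^{1/p}<\infty.$$

Thus all the $m_n$ are analytic for $z>0$, and all cumulants of order at least three vanish there. So $\eta$ is normal for every $z>0$. Letting $z\downarrow0$ shows that it is normal under $P_F$, a contradiction.

Choose $r\ge3$ with $\pi_r\ne0$. By the Weierstrass theorem there is $n\ge0$ such that the measure $d\pi=t^nd\pi_r$ satisfies $\int t\,d\pi\neq0$. For $m\ge J_0$, consider

$$p_m(t)=t\sum_{j=J_0}^m\binom mjt^j(1-t)^{m-j}.$$

This polynomial contains only powers between $J_0$ and $m+1$, and its coefficients have absolute sum at most $3^m$. Using $\binom mj=\frac{j+1}{m+1}\binom{m+1}{j+1}$, we find that $0\le t-p_m(t)\le J_0/(m+1)$ on $[0,1]$.

Take $m$ to be a large constant multiple of $J_0$. Then $|\int p_m\,d\pi|\ge\frac12|\int t\,d\pi|$. So some $j\in[J_0,m+1]$ has $|\int t^jd\pi|\ge C^{-J_0}$. Apply (12) with $z=J=rD+n+j$, and use $m_0\le1$. ∎

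### D. The Reduction

A *block* is a copy of $F$ and carries the vector $\boldsymbol\xi=(\xi_{\rho a}(x_v))_{v,\rho,a}\in\mathbb R^d$, where $\rho$ ranges over $\mathcal R_0$. A *relay* is a set of isolated vertices with states $y_{v,\rho}$, and carries $\boldsymbol\zeta=(\epsilon_{\rho a}\xi_{\rho a}(y_{v,\rho}))_{v,\rho,a}$. By (11),

$$\sum_{v,\rho}L_\rho(x_v,y_{v,\rho})=\boldsymbol\xi^T\boldsymbol\zeta+(\text{a function of }x)+(\text{a function of }y).\tag{13}$$

Our graph $G$ will be a disjoint union of blocks and relays. They are independent under the normalization of $\nu_{G,J}$.

For a small fixed $\delta>0$, the functions $1,\xi_{\rho1},\xi_{\rho2},\dots$ are linearly independent on $\{h\ge\delta\}$ for each $\rho\in\mathcal R_0$. Hence the covariance $\Sigma$ of $\boldsymbol\zeta$ has least eigenvalue at least $C^{-J}$. Restricting to the same set, with $\delta$ small enough, shows that $\nu_{G,J}$ has mass at least $C^{-J|V(G)|}$.

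For the analysis, replace $\boldsymbol\xi$ by $\Sigma^{1/2}\boldsymbol\xi$ and $\boldsymbol\zeta$ by $\Sigma^{-1/2}\boldsymbol\zeta$. This preserves (13) and gives $\boldsymbol\zeta$ identity covariance. Let $\kappa$ be the $r$th cumulant tensor of the new $\boldsymbol\xi$. For the integer $J$ supplied by Lemma 5,

$$\|\kappa\|\ge C^{-J_0}.\tag{14}$$

Take $H$ from Proposition 1, and put $N=r|V(H)|$ and $M=N+1$. Let $\mathcal G_s=\{g\in\mathbb Z_M^s:\sum_lg_l=0\}$. A *cell* is a family of blocks indexed by $\mathcal G_r$. Its $r$ *ports* are the vectors

$$Y_l=\sum_{g\in\mathcal G_r}\omega^{g_l}\boldsymbol\xi_g,\qquad l=1,\dots,r.$$

A *wire* is a family of relays indexed by $\mathcal G_2$, with two ports defined in the same way from $\boldsymbol\zeta$.

Translating the index set permutes identically distributed independent variables. So the joint law of the ports is unchanged when one is multiplied by $\omega$ and another by $\omega^{-1}$. A mixed moment that uses each port fewer than $M$ times therefore vanishes, unless it uses all ports equally often. If each port is used once, the moment equals the joint cumulant, because all its nonempty proper submoments vanish. By additivity of cumulants, it is $M^{r-1}\kappa$ for a cell and $M$ times the identity matrix for a wire.

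Create one cell for each vertex $v$ of $H$ and each of its $2^r$ local colorings $\alpha$, with ports indexed by the edges at $v$. Create one wire for each edge $e$ and color, with ports indexed by the ends of $e$. This defines $G$.

For each *admissible* pair $(v,\alpha)$ and each $e\ni v$, link port $e$ of cell $(v,\alpha)$ to port $v$ of wire $(e,\alpha_e)$. Let $Q$ be the sum of $Y^TY'$ over the linked pairs of ports. Since $\sum_g\omega^{g_l}=0$, the last two terms of (13) cancel in each link. Thus $Q$ has the form required by Lemma 4, with polynomially many terms.

Expand $Q^N$ into sequences of $N$ links. For a term to have nonzero expectation, each cell must use all its ports the same number of times. Let $n_v$ be the sum of these numbers over the cells at $v$. The same condition at the wires gives $n_u=n_v$ for adjacent vertices. Since $H$ is connected and $r\sum_vn_v=N$, every $n_v$ equals 1. The wires then force the chosen local colorings to agree.

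Each admissible edge coloring thus contributes $N!$ orderings of distinct links, and

$$\int Q^Nd\nu_{G,J}=\Big(\int d\nu_{G,J}\Big)\,N!\,M^{(r-1)|V(H)|+|E(H)|}\,\kappa[H]\,\operatorname{pm}(H_0).\tag{15}$$

Define $Q_*$ on the same graph $G$ by declaring only the all-zero local colorings admissible. Then (15) holds for $Q_*$ with 1 in place of $\operatorname{pm}(H_0)$.

Choose a polynomial $J_0$ large enough for Lemmas 4 and 5. Compute $\int Q_*^Nd\nu_{G,J}$ for all integers $J\in[J_0,CJ_0]$, and keep the $J$ with the largest computed value. By (14), Proposition 1 and the bound on the mass, this value is at least $2^{-\mathrm{poly}}$. Computing both integrals to polynomially many bits, dividing, and rounding gives $\operatorname{pm}(H_0)$. ∎

## Appendix D
## Proofs of Corollaries 1 and 2

By Theorem 2, it suffices in each case to show that the model cannot be Gaussian. Suppose that it is.

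### A. Proof of Corollary 1

Put $S=\xi(X_u)$ and $S'=\xi(X_v)$. Their joint law is absolutely continuous with respect to a product measure, and hence with respect to the product of its own margins.

Let $\varrho$ be the supremum of the correlations between finite linear forms in $S$ and in $S'$, with $\varrho=0$ if there are no nonconstant forms. Then $\varrho<1$. Otherwise there would be standardized forms $Y_n,Y_n'$ with $\delta_n=\|Y_n-Y_n'\|_2\to0$. The events $\{|Y_n-Y_n'|\le\sqrt{\delta_n}\}$ would have probability tending to 1 under the joint law and to 0 under the product law, contradicting absolute continuity.

By condition 1, the sites are conditionally independent given all the features, and each conditional law depends only on the features at that site. Hence $P(U>t,U'>t)=E[f(S)f'(S')]$, where $f$ and $f'$ take values in $[0,1]$ and have mean $1-t$.

Nelson's hypercontractive inequality [20, Ch. 5] states that $E[f(S)f'(S')]\le\|f\|_{1+\varrho}\|f'\|_{1+\varrho}$. The right side is at most $(1-t)^{2/(1+\varrho)}=o(1-t)$, which contradicts tail dependence. ∎

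### B. Proof of Corollary 2

Consider the log-ratios $\ell_{y,y'}(x)=\log c(x,y)-\log c(x,y')$. On a single edge, the conditional laws of $\xi(X_1)$ given $X_2=y$ are, for a.e. $y$, translates of one Gaussian measure. They are mutually equivalent because $c>0$.

By the Cameron–Martin theorem [21, Sec. 2.4], the logarithm of the density ratio of two equivalent translates is an a.e. limit of affine functions of finitely many coordinates. Here that logarithm is $\ell_{y,y'}$ plus a constant. So the log-ratios are jointly normal under $\mu$ for pairs $(y,y')$ in a set of full measure, and for all pairs by continuity.

For the Student t, Clayton and Frank densities, each $\ell_{y,y'}$ is bounded in $x$. A bounded normal variable is constant. Then $c$ factorizes and is the independence copula, a contradiction.

For the other four families, any two log-ratios trace a smooth curve in the plane. This curve is a Lebesgue null set, so their joint normal law is degenerate. Thus any two log-ratios are linearly dependent modulo constants. Equivalently, the kernel of mixed second differences of $\log c$ has rank at most one.

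Write the copula as $e^{-V(x,y)}$ at the point $(e^{-x},e^{-y})$. In these families $V$ is smooth, symmetric and homogeneous of degree one, with $0<V_x,V_y\le1$ and $V_{xy}\le0$. The density is $e^{x+y-V}(V_xV_y-V_{xy})$, so

$$t^{-1}\log c(e^{-tx},e^{-ty})\to x+y-V(x,y)\qquad(t\to\infty).$$

The rank bound passes to this limit and then to $V_{xy}$. By symmetry and homogeneity,

$$V_{xy}(x,y)^2=V_{xy}(x,x)V_{xy}(y,y)=\frac{V_{xy}(1,1)^2}{xy}.$$

But $\int_0^\infty|V_{xy}|\,dy\le1$, so $V_{xy}\equiv0$. This is again the independence copula, a contradiction. ∎
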